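# The Number of Trellis States Needed to Approach Costa's Corner Point of the Gaussian Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trellis inputs give computable achievable rates for the interference channel, at a cost governed by the number of states. In this paper, we ask how many states are needed to approach a corner of the capacity region. We consider the power-constrained Gaussian channel whose cross power gains $a>0$, $b\ge0$ satisfy $a(1+bP_1)<1+P_1$, which covers weak interference. Suppose the two users may fall short of the corner by $\varepsilon$ and $\rho\varepsilon$, where $\rho>-1$ is fixed. We prove that the least number $S$ of states satisfies $\ln S=\Theta(1/\varepsilon)$. If $a\ge1$, or if $\rho$ is above an explicit threshold, then
$$\ln S\sim\frac{V}{2\varepsilon}\,\frac{\ln(1+\rho)}{\rho},$$
where $V$ is an explicit dispersion. The lower bounds apply to the trellis of Sender 2 alone, whatever process Sender 1 uses. In contrast, if $a(1+bP_1)>1+P_1$ and $b\le1$, polynomially many states in $1/\varepsilon$ suffice.

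## I. Introduction

The capacity region of the interference channel (IC) has long had a limiting expression [2], in which the rates are mutual informations between each input and its own output. For the Gaussian IC, Gaussian inputs do not in general exhaust this expression [3], and the additive gap left by i.i.d. inputs was bounded in [4]. The corner points of the Gaussian region are known. The last one, predicted by Costa [5], was established by Polyanskiy and Wu [6], and Gohari and Nair [7] bounded the slope of the boundary there. These results locate the boundary, but do not say how much memory an input needs to come near it.

Ma, Lin, Liang, Huang and Bai [1] wrote the capacity region as a union of rectangles, one for each pair of independent input processes. They evaluated the rectangles of trellis inputs by running the BCJR algorithm on the product trellis. Operationally, each receiver exploits the other sender's trellis but not its outer code. In their example, one sender uses a four-state convolutional code and the other is uncoded, which raises the rate of the uncoded user. This suggests a question: *how quickly do such rectangles approach the corner as the number of states grows?*

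In this paper, we answer the question under average power constraints, with arbitrary finite constellations. If $a(1+bP_1)<1+P_1$, the gap closes only as $1/\ln S$. We find the exact constant for every direction of approach $\rho>-1$ when $a\ge1$, and for $\rho$ above a threshold when $a<1$. The reason for the logarithm is that the information Receiver 1 collects about the interference fluctuates like a random walk, and $S$ states can absorb fluctuations of only $\ln S$ nats. The rest of the fluctuation, known as the truncated variation of the walk, is lost rate.

For a single link, trellis size has been related to error exponents [8] and to minimum distance [9]. A similar walk, the information debt, is used for streaming codes [10]. We know of no earlier converse on state complexity for the IC. Our constant $V$ is the dispersion that Scarlett, Tan and Durisi [11] found for spherical block codes with one spherical interferer. The closest converse is Tan's second-order theorem for block codes at the corners of the Gaussian multiple-access channel [12]. It also proves a Gaussian limit for the inner product of the inputs after removing a small eigenspace. Our setting differs in that the block length is unlimited and Receiver 1 is not required to decode the interference. We borrow the use of Talagrand's inequality from [6], the counting of diverging paths from [8], and the two-replica argument from [13].

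Sec. II states the problem and collects the tools. Sec. III proves the main theorem and evaluates it. Sec. IV treats channels for which a small trellis suffices, and Sec. V concludes.

Rates are in nats. We write $\varphi_v$ for the i.i.d. $\mathcal N(0,v)$ density in any dimension, $|\cdot|$ for the Euclidean norm, and $G$ for a standard Gaussian vector. Removable singularities are filled in by continuity.

## II. Basic Definitions and Problem Statement

### A. Gaussian IC with Trellis Inputs

The outputs at Receivers 1 and 2 are
$$Y=X_1+\sqrt a\,X_2+N,\qquad Y'=X_2+\sqrt b\,X_1+N',$$
where $a>0$, $b\ge0$, and the noises are i.i.d. standard Gaussian. The inputs are independent processes with $\limsup_n\frac1nE|X_i^n|^2\le P_i$, where $P_1,P_2>0$.

As in [1], the rates $R_1,R_2$ of an input pair are its spectral inf-mutual information rates $\underline I(\mathbf X_1;\mathbf Y)$ and $\underline I(\mathbf X_2;\mathbf Y')$. These are the limits inferior in probability of the normalized information densities. They are at most the limits inferior of the normalized mutual informations, because the negative part of an information density has mean at most 1. For inputs made of i.i.d. frames, they equal the normalized mutual informations of one frame.

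**Definition 1.** A *trellis source with $S$ states* is a finite directed multigraph on $S$ vertices, with an initial vertex, a real label on each branch, and a distribution $p(\cdot|s)$ on the branches leaving each vertex $s$. It emits the labels along the resulting random path.

Put
$$A=1+P_1,\quad Q=aP_2,\quad B=A+Q,\quad A'=1+bP_1,\quad B'=A'+P_2,$$
$$C_1=\tfrac12\ln A,\qquad C_2=\tfrac12\ln(B/A),\qquad C_2'=\tfrac12\ln(B'/A').$$
The condition $a(1+bP_1)<1+P_1$ says that $C_2<C_2'$. Under it, $(C_1,C_2)$ is the corner of the capacity region at which User 1 has its interference-free rate. If $C_2>C_2'$ and $b\le1$, that corner is $(C_1,C_2')$. See [6, Sec. 3.2].

**Definition 2.** $S^*(\varepsilon,\rho)$ is the least size $S_1S_2$ of the product trellis among pairs of trellis sources that meet the power constraints and have
$$R_1\ge C_1-\varepsilon,\qquad R_2\ge C_2-\rho\varepsilon .$$
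$S_2^*(\varepsilon,\rho)$ is the least $S_2$ when Sender 1 may use any process meeting its power constraint. Thus $S_2^*\le S^*$.

### B. Preliminaries

**Information quantities.** Write $W=\sqrt aX_2$ and $Z=X_1+N$, so that $Y=W+Z$. Set
$$\gamma=\frac{Q}{2AB},\qquad V=\frac{AQ}{B^2}+\gamma^2(4P_1+2),$$
$$\iota_t=\ln\frac{\varphi_A(Z_t)}{\varphi_B(Y_t)}=C_2+\frac{W_t^2}{2B}+\frac{W_tZ_t}{B}-\gamma Z_t^2. \tag{1}$$
Likewise let $\iota_t'=\ln[\varphi_{A'}(Y_t'-X_{2,t})/\varphi_{B'}(Y'_t)]$.

For vectors of length $n$, the function $\mathcal I(v)=I(W;\sqrt v\,W+N)$ is nondecreasing, concave and differentiable [14]. Put
$$J=\mathcal I(1),\quad j=\mathcal I'(1),\quad D_Y=D(P_Y\|\varphi_B),\quad D_Z=D(P_Z\|\varphi_A),$$
$$\alpha_Y=\frac n2-\frac{E|Y|^2}{2B},\qquad \alpha_Z=\frac n2-\frac{E|Z|^2}{2A}.$$
Expanding the differential entropies gives
$$I(X_1;Y)=n(C_1+C_2)-\alpha_Y-D_Y-J\ \le\ I(X_1;Z)=nC_1-\alpha_Z-D_Z. \tag{2}$$

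We use Talagrand's inequality [15]: any $\zeta$ can be coupled with $G$ so that $E|\zeta-\sigma G|^2\le2\sigma^2D(P_\zeta\|\varphi_{\sigma^2})$.

If $(\xi,\tilde\xi)$ is independent of $N$ and $w^2=E|\xi-\tilde\xi|^2$, then
$$|h(\xi+N)-h(\tilde\xi+N)|\le\sqrt n\,w+w^2/2. \tag{3}$$
Indeed, let $p$ be the density of $\xi+N$. Then $h(\tilde\xi+N)\le-E\ln p(\tilde\xi+N)$. The Hessian of $-\ln p$ is at most the identity, and $E|\nabla\ln p(\xi+N)|^2\le n$. Taylor's formula and symmetry give (3).

**Truncated variation.** Let $k(\mathcal A)$ be the number of maximal intervals of a set $\mathcal A\subseteq\{1,\dots,n\}$. For $c>0$ and $\xi\in\mathbb R^n$, define
$$\Phi_c(\xi)=\max_{\mathcal A}\Big\{\sum_{t\in\mathcal A}\xi_t-c\,k(\mathcal A)\Big\}.$$
This function is convex, nondecreasing in each coordinate, and 1-Lipschitz in the $\ell^1$ norm. A cyclic shift of $\xi$ changes it by at most $c$.

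For a continuous path $w$ on $[0,T]$, let $\Phi_c[w]$ be the supremum of $\sum_i(w(t_i)-w(s_i)-c)$ over finite families of disjoint intervals $[s_i,t_i]$. This is the *upward truncated variation*. It is continuous in the uniform norm, and it is the increasing limit of its versions on dyadic grids.

Let $w$ be Brownian motion with variance $V$ and drift $\mu$. Łochowski and Miłoś [16, Fact 11] proved, in a rescaled form, that almost surely
$$\lim_{T\to\infty}\frac{\Phi_c[w]}{T}=\psi_c(\mu):=\frac{\mu}{1-e^{-2c\mu/V}}.$$
Cutting the time interval in two lowers the total by an amount between $0$ and $c$. The law of large numbers therefore gives, for every $T$,
$$T\psi_c(\mu)-c\le E\,\Phi_c[w]\le T\psi_c(\mu). \tag{4}$$

Finally, for $\rho>-1$, let
$$\beta(\mu)=\psi_1(\mu)-\mu=\frac{\mu}{e^{2\mu/V}-1},\qquad f(\rho)=\frac V2\,\frac{\ln(1+\rho)}\rho,\qquad s(\rho)=\frac{(1+\rho)\ln(1+\rho)-\rho}{\rho^2}.$$
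The function $\beta$ is positive, decreasing and convex. Direct computation shows that, for $x>0$,
$$\beta(\rho x)\le x\iff x\ge f(\rho),\qquad \beta'(\rho f(\rho))=-s(\rho), \tag{5}$$
and that $\beta(\rho x)=x$ exactly when $x=f(\rho)$. The function $s$ decreases from 1 to 0 on $(-1,\infty)$.

## III. The State Complexity of the Corner Point

### A. The Main Theorem

Define
$$\kappa_0=\max_{1<u<\sqrt A}\Big(1-\frac{u^2}{A}\Big)\frac{2u-2}{2u-1},\qquad \Lambda=1+\frac{(1/a-1)^+}{\kappa_0}.$$

**Theorem 1.** *Let $a(1+bP_1)<1+P_1$ and $\rho>-1$. Then*
$$f(\rho+\Lambda)\le\liminf_{\varepsilon\downarrow0}\varepsilon\ln S_2^*(\varepsilon,\rho)\le\limsup_{\varepsilon\downarrow0}\varepsilon\ln S^*(\varepsilon,\rho)\le f(\rho).$$
*If moreover $\Lambda s(\rho)\le1$, then*
$$\lim_{\varepsilon\downarrow0}\varepsilon\ln S_2^*(\varepsilon,\rho)=\lim_{\varepsilon\downarrow0}\varepsilon\ln S^*(\varepsilon,\rho)=\frac V2\,\frac{\ln(1+\rho)}{\rho}.$$
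*The extra condition holds for every $\rho>-1$ if $a\ge1$, and for all sufficiently large $\rho$ if $a<1$.*

The proof rests on three lemmas. The first constructs the sources.

**Lemma 1.** *Let $C_2<C_2'$, $\mu\in\mathbb R$ and $\delta>0$. For all large $L$ there are trellis sources that meet the power constraints and satisfy*
$$\ln(S_1S_2)\le L+O(\ln L),\qquad R_1\ge C_1-\frac{\beta(\mu)+\delta}{L},\qquad R_2\ge C_2-\frac{\mu+\delta}{L}.$$

*Proof of Lemma 1.* Fix $T\ge1$ and a small $\eta>0$. Put $n=\lceil TL^2\rceil$ and $R=C_2-\mu/L$. The constants $c_1,c_2$ below do not depend on $T$ or $\eta$, whereas the $O(\cdot)$ terms may.

**Trellis generation.** Let $m_t=\lfloor tR/\ln2\rfloor$ and $d=\lceil L/\ln 2\rceil$. A path $U$ is a string of $m_n$ fair bits, preceded by zeros. Its branch at time $t$ consists of $t$ and the bits with indices in $(m_{t-1}-d,m_t]$. Give each branch an independent $\mathcal N(0,P_2)$ label, and call the collection of labels $\mathcal C$.

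Let $X_2$ be the label sequence of $U$, and let $X_1$ be i.i.d. $\mathcal N(0,P_1)$. Call the joint law $\mathbb P$. Under $\mathbb P$, the sequence $X_2$ is also i.i.d. Gaussian.

**Energy shaping.** Let $[x]$ denote $x$ rounded away from zero to a multiple of $n^{-2}$. Let $\mathcal E_i$ be the event that
$$\max_{t\le n}\Big|\sum_{r\le t}([X_{i,r}]^2-P_i)\Big|\le\eta L\quad\text{and}\quad\sum_{r\le n}[X_{i,r}]^2\le nP_i.$$
By Donsker's theorem, $\mathbb P(\mathcal E_i)$ has a positive limit. Let $\mathbb P^*=\mathbb P(\cdot|\mathcal E_1\cap\mathcal E_2)$, with expectation $E^*$. Its density with respect to $\mathbb P$ is $O(1)$. By Jensen's inequality,
$$E^*\ln\frac1{\mathbb P(\mathcal E_2|\mathcal C)}\le\ln\frac1{\mathbb P(\mathcal E_2)}=O(1). \tag{6}$$

Given $\mathcal C$, the inputs are independent under $\mathbb P^*$. A Markov chain conditioned to stay in a set of states is again a Markov chain. Hence $X_2$ is a trellis source whose state consists of the time, the last $d$ bits and the running rounded energy. Similarly, $[X_1]$ is a trellis source whose state consists of the time and the running energy.

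Restart both sources every $n$ symbols. They meet the power constraints, and $S_1S_2\le2^dn^{O(1)}$. By (3), replacing $[X_1]$ by $X_1$ changes the mutual informations of a frame by $o(1)$, so we analyze $X_1$.

**Analysis of the output density.** Let $\tilde U$ be an independent uniform path, and let $\mathcal A$ be the set of times at which it shares its branch with $U$. A maximal interval $\{r,\dots,t\}$ of $\mathcal A$ forces the bits in $(m_{r-1}-d,m_t]$ to agree. The ranges of successive intervals are separated by a disagreeing bit. So the ranges are disjoint, and all but the first contain only positive indices. A given set $\mathcal A$ with $k$ intervals therefore has probability at most $2^ke^{-R\,\#\mathcal A-(k-1)L}$.

Let $p_{\mathcal C}$ be the density of $Y$ given $\mathcal C$ under $\mathbb P$. Averaging $\varphi_A(y-\sqrt a\,x)$ over an unsent label $x$ gives $\varphi_B(y)$. At most $(n+1)^{2k}/(2k)!$ sets have $k$ intervals. With $L'=L-\ln(2(n+1)^2)$, we obtain
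$$E\Big[\frac{p_{\mathcal C}(Y)}{\varphi_B(Y)}\,\Big|\,U,X_1,X_2,N\Big]=\sum_{\mathcal A}\Pr(\mathcal A)\,e^{\sum_{t\in\mathcal A}\iota_t}\le2e^{L+\Phi_{L'}(\iota-R)}.$$
Jensen's inequality and the bounded density of $\mathbb P^*$ now give
$$E^*\ln\frac{p_{\mathcal C}(Y)}{\varphi_B(Y)}\le E^*\Phi_{L'}(\iota-R)+L+O(1). \tag{7}$$
The same bound holds at Receiver 2, with $Y'$, its density, $\varphi_{B'}$ and $\iota'$.

**Analysis of Receiver 1.** By (1),
$$\iota_t-R=\frac\mu L+M_t+\frac{W_t^2-Q}{2B}-\gamma(X_{1,t}^2-P_1),\qquad M_t=\frac{W_tZ_t}B-\gamma(2X_{1,t}N_t+N_t^2-1).$$
On $\mathcal E_1\cap\mathcal E_2$, the sums of the two energy terms over intervals are at most a constant times $\eta L$. So, for large $L$ and $c=1-c_1\eta$,
$$\Phi_{L'}(\iota-R)\le\Phi_{cL}(M+\mu/L).$$

Under $\mathbb P$, the $M_t$ are i.i.d. and centered, have variance $V$, and are uncorrelated with $X_{1,t}^2$ and $X_{2,t}^2$. By the multivariate Donsker theorem, their partial sums divided by $L$ converge to a Brownian motion independent of the two limiting energy processes. They therefore have the same limit under $\mathbb P^*$.

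To pass to expectations, let $q_0=0$, let $q_t$ be $q_{t-1}+M_t$ clipped to $[0,cL]$, and let $o_t=(q_{t-1}+M_t-cL)^+$. The sum of $M_t$ over any interval is at most $cL$ plus the sum of $o_t$ over it. Also $q_t^2\le(q_{t-1}+M_t)^2-2cLo_t$. Hence
$$\Phi_{cL}(M)\le\sum_to_t\le\frac1{2cL}\sum_t(2q_{t-1}M_t+M_t^2).$$
The right side has $L^2$ norm $O(L)$, and the drift adds at most $n|\mu|/L=O(L)$. Uniform integrability and (4) give
$$E^*\Phi_{L'}(\iota-R)\le L\,(T\psi_c(\mu)+o(1)).$$

Under $\mathbb P^*$, the density of $Y$ given $\mathcal C$ is at most $p_{\mathcal C}/(\mathbb P(\mathcal E_1)\mathbb P(\mathcal E_2|\mathcal C))$. Thus (6) and (7) bound the average of $D_Y$ over $\mathcal C$. Moreover $J\le nR$. Since $X_1$ remains centered, $\alpha_Y$ is at most a constant times $\eta L$. By (2), the loss $\Gamma_1(\mathcal C)=nC_1-I(X_1;Y)\ge0$ satisfies
$$E^*\Gamma_1\le L\,[T(\psi_c(\mu)-\mu)+c_2]. \tag{8}$$

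**Analysis of Receiver 2.** Put $\xi=\iota'-R$. Bound the equivocation under $\mathbb P^*$ by the cross-entropy with the posterior of $U$ under $\mathbb P$. Using (7) and $k(\mathcal A^c)\le k(\mathcal A)+1$, we get
$$H(U|Y',\mathcal C)\le E^*\Big[\Phi_{L'}(\xi)-\sum_t\xi_t\Big]+L+O(1)\le E^*\Phi_{L'}(-\xi)+2L+O(1).$$
Since $C_2<C_2'$, there is a fixed $\theta>0$ with $Ee^{-\theta\xi_t}\le1$ for large $L$. Summing over intervals gives $E\Phi_{L'}(-\xi)\le n^2e^{-\theta L'}/\theta=o(1)$. By (6), $H(U|\mathcal C)\ge nR-O(1)$. So the loss $\Gamma_2(\mathcal C)=nR-I(X_2;Y')\ge0$ has $E^*\Gamma_2\le3L$.

Choose $\mathcal C$ for which $\Gamma_1+\sqrt T\,\Gamma_2$ is at most its mean. By (8),
$$\frac{\Gamma_1+\sqrt T\,\Gamma_2}{n}\le\frac1L\Big[\psi_c(\mu)-\mu+\frac{c_2}T+\frac3{\sqrt T}\Big].$$
Taking $\eta$ small and $T$ large proves the lemma. ∎

The second lemma is the only place in the converse where the number of states is used. Let $U=(s_0,e_1,\dots,e_n)$ be the initial state and the branches of Sender 2. The labels may depend on time, which allows us to center them.

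**Lemma 2.** *Let $0<\kappa<\kappa_0$ and $\ln S_2\le L$. There are a constant $c_\kappa$, depending only on $\kappa$ and $P_1$, and functions $g_t(U)$ with*
$$\sum_tEg_t\le J-\kappa j,\qquad\sum_tE|g_t|\le c_\kappa(n+E|W|^2),$$
*such that every random set $\mathcal A$ determined by $(X_1,U,N)$ satisfies*
$$D_Y\ge E\Big[\sum_{t\in\mathcal A}(\iota_t-g_t)-Lk(\mathcal A)\Big]-c_\kappa H(\mathcal A). \tag{9}$$

*Proof of Lemma 2.* Write $H=H(\mathcal A)$ and $h_{\mathcal A}(\zeta)=h(\zeta_{\mathcal A}|\mathcal A)$. For a sequence $g$, write $\Gamma(g)=E[\sum_{t\in\mathcal A}g_t+Lk(\mathcal A)]$. We repeatedly use that two independent variables have mutual information at most $H$ given $\mathcal A$.

**Restarting the trellis.** For a fixed set $\mathcal A$, define a law $\pi_{\mathcal A}$ on path segments. On each maximal interval, independently, it draws a uniform starting state and then runs the source. For a law $\nu\ll P_U$ on whole paths, put
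$$r_t(\nu)=E_\nu\, D\big(\nu(e_t\in\cdot\,|s_0,e_1,\dots,e_{t-1})\,\big\|\,p(\cdot|s_{t-1})\big)\ge0.$$
The chain rule gives $\sum_tr_t(\nu)\le D(\nu\|P_U)$. For the law $\nu_{\mathcal A}$ of the segments under $\nu$, it also gives
$$D(\nu_{\mathcal A}\|\pi_{\mathcal A})\le Lk(\mathcal A)+\sum_{t\in\mathcal A}r_t(\nu).$$
Indeed, each starting state contributes at most $\ln S_2$. By convexity, each branch contributes at most $r_t(\nu)$, because the part of the past that is retained determines $s_{t-1}$.

Let $\tilde W$ denote the interference produced by a sampled path, and let $q_{\mathcal A}(y)=E_{\pi_{\mathcal A}}\varphi_{\sigma^2}(y-\tilde W_{\mathcal A})$. By the Gibbs variational inequality, for all vectors $w,z$ and all $\nu$,
$$-\ln q_{\mathcal A}(w_{\mathcal A}+z_{\mathcal A})\le-\ln\varphi_{\sigma^2}(z_{\mathcal A})+Lk(\mathcal A)+\sum_{t\in\mathcal A}\Big[r_t(\nu)+\frac{E_\nu(w_t-\tilde W_t)^2+2(w_t-E_\nu\tilde W_t)z_t}{2\sigma^2}\Big]. \tag{10}$$

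**Choice of $\nu$.** Let $(\zeta,\sigma^2)$ be either $(N,1)$ or $(Z,A)$, and put
$$\delta_\zeta=E[-\ln\varphi_{\sigma^2}(\zeta_{\mathcal A})]-h_{\mathcal A}(\zeta).$$
Since $\zeta$ is independent of $U$, the conditional law of $\zeta_{\mathcal A}$ given $(U,\mathcal A)$ has mean divergence at most $\delta_\zeta+H$ from $\varphi_{\sigma^2}$. Apply Talagrand's inequality conditionally, and fill the coordinates outside $\mathcal A$ with independent Gaussians. This gives a standard Gaussian vector $G$, *independent of $(U,\mathcal A)$*, with
$$E|\zeta_{\mathcal A}-\sigma G_{\mathcal A}|^2\le2\sigma^2(\delta_\zeta+H).$$

Fix $u>1$ and put $\lambda=1/(2u-2)$. Let $\nu$ be the posterior of $U$ given $W+(\sigma/u)G$, and let $\Delta=W-E_\nu\tilde W$. Define
$$g_t^{\sigma,u}(U)=E\Big[r_t(\nu)+\frac{E_\nu(W_t-\tilde W_t)^2+2\sigma\Delta_tG_t+\Delta_t^2/\lambda}{2\sigma^2}\,\Big|\,U\Big].$$
This function depends only on the law of $(U,G)$, and so not on the choice of $\mathcal A$.

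Let $m=E|\Delta|^2$. By orthogonality, $E\,E_\nu|W-\tilde W|^2=2m$ and $E\langle\Delta,\sigma G\rangle=-um$. The numerators therefore have total mean $2m-2um+(2u-2)m=0$. Consequently
$$\sum_tEg^{\sigma,u}_t\le E\,D(\nu\|P_U)=\mathcal I(u^2/\sigma^2)\le J+(u^2/\sigma^2-1)j. \tag{11}$$
The bound on $\sum_tE|g_t|$ follows from $m\le E|W|^2$ and $\mathcal I(v)\le vE|W|^2/2$.

In (10), take $w=W$ and $z=\zeta$, and use
$$2\Delta_t\zeta_t\le2\sigma\Delta_tG_t+\Delta_t^2/\lambda+\lambda(\zeta_t-\sigma G_t)^2.$$
Take expectations, using the independence of $G$ and $(U,\mathcal A)$. Since entropy is at most cross-entropy,
$$h_{\mathcal A}(W+\zeta)\le h_{\mathcal A}(\zeta)+(1+\lambda)\delta_\zeta+\Gamma(g^{\sigma,u})+\lambda H. \tag{12}$$

**Combining the two noise levels.** Restrict all vectors to $\mathcal A$ and condition on $\mathcal A$. Then
$$h_{\mathcal A}(Y)-h_{\mathcal A}(W+N)\le I(X_1;Y|\mathcal A)\le I(X_1;Z,W|\mathcal A)\le h_{\mathcal A}(Z)-h_{\mathcal A}(N)+2H.$$
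The last step uses $I(X_1;N|\mathcal A)\le H$ and $I(X_1,N;W|\mathcal A)\le H$. Apply (12) to $\zeta=N$ with parameters $u_0,\lambda_0$. Since $\delta_N\le I(N;\mathcal A)\le H$, we get
$$h_{\mathcal A}(Y)\le h_{\mathcal A}(Z)+\Gamma(g^{1,u_0})+(3+2\lambda_0)H. \tag{13}$$

Now apply (12) to $\zeta=Z$, with $u$ the maximizer in the definition of $\kappa_0$. Average this inequality and (13) with weights $1/(1+\lambda)$ and $\lambda/(1+\lambda)$. Let $g$ be the corresponding average of $g^{\sqrt A,u}$ and $g^{1,u_0}$. For a constant $c'$ depending only on $u$ and $u_0$, the result is
$$h_{\mathcal A}(Y)\le E[-\ln\varphi_A(Z_{\mathcal A})]+\Gamma(g)+c'H.$$
Since $1/(1+\lambda)=(2u-2)/(2u-1)$, (11) gives $\sum_tEg_t\le J-\kappa j$ when $u_0$ is close enough to 1. Finally,
$$h(Y)\le H+h_{\mathcal A}(Y)+E[-\ln\varphi_B(Y_{\mathcal A^c})].$$
Substituting the last two displays into $D_Y=E[-\ln\varphi_B(Y)]-h(Y)$ gives (9). ∎

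The third lemma shows that, in the convex order, nearly optimal inputs cannot make $\iota$ fluctuate less than a Gaussian of variance $V$. Vectors now have length $K\ell$, and a superscript $(k)$ denotes the $k$th block of length $\ell$.

**Lemma 3.** *Fix $K$ and a convex Lipschitz function $F$ on $\mathbb R^K$. Let $X_1,U,N$ be independent, let $W$ and $v\in\mathbb R^K$ be functions of $U$, and let $X_1$ and $W$ be centered. Suppose that $D_Y+D_Z\le\ell^{3/4}$ and $E|v|\le\ell^2$. Put $\Xi_k=\sum_{t\in\text{block }k}\iota_t-v_k$. Then, uniformly over such inputs as $\ell\to\infty$,*
$$EF(\Xi/\sqrt\ell)\ge EF(\sqrt V\,G+E\Xi/\sqrt\ell)-o(1).$$

*Proof of Lemma 3.* It suffices to consider an arbitrary sequence of such inputs. By (1),
$$\Xi_k=\langle W^{(k)},Z^{(k)}\rangle/B-\gamma|Z^{(k)}|^2+v'_k,$$
where $v'$ is a function of $U$.

**Removing large eigenvalues.** Let $By_i$ be the eigenvalues of $\operatorname{Cov}Y$. By the Gaussian maximum-entropy bound, $\sum_i(y_i-1-\ln y_i)\le2D_Y$. For $y\ge2$ we have $y-1-\ln y\ge y/7$. Hence the eigenvalues above $2B$ sum to $O(\ell^{3/4})$. By monotonicity and interlacing, the same holds for each $\operatorname{Cov}W^{(k)}$. In particular, $E|Y|^2=O(\ell)$ and $E|v'|=O(\ell^2)$.

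Write $W=W_\circ+W_\perp$, where $W_\circ$ is the blockwise projection onto the eigenvectors with eigenvalue above $2B$. Both the dimension of this subspace and $E|W_\circ|^2$ are $O(\ell^{3/4})$. Round the coordinates of $W_\circ$ in this eigenbasis, and those of $v'$, to multiples of $1/\ell$. Call the result $\Theta=(\hat W,\hat v)$. Each rounded coordinate has entropy $O(\ln\ell)$, so $H(\Theta)=o(\ell)$.

**Norms and overlaps.** Let $\tilde W$ be a conditionally independent copy of $W$ given $\Theta$. Let $\tilde Z$ be an independent copy of $Z$, and put $\tilde Y=\tilde W+\tilde Z$. Since $I(Y;\tilde Y)\le H(\Theta)$, the pairs $(Y,\tilde Y)$ and $(Z,\tilde Z)$ have divergence $o(\ell)$ from $\varphi_B$ and $\varphi_A$, respectively.

Events that are exponentially unlikely under those Gaussian laws therefore have probability $o(1)$. So in each block, in probability,
$$|Y|^2/\ell\to B,\qquad|Z|^2/\ell\to A,\qquad\langle Y,\tilde Y\rangle/\ell\to0,\qquad\langle Z,\tilde Z\rangle/\ell\to0.$$
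By the eigenvalue bound, the inner product of a block of $W$ or $\tilde W$ with a block of $Z$ or $\tilde Z$ has second moment $O(\ell^{7/4})$. That of $X_1$ with $N$ has second moment $O(\ell)$. Hence in each block, in probability,
$$|W_\perp|^2/\ell\to Q,\qquad\langle W_\perp,\tilde W_\perp\rangle/\ell\to0,\qquad|X_1|^2/\ell\to P_1. \tag{14}$$

**The inner product.** Couple $Z$ with a standard Gaussian vector $G_0$, independently of $U$, so that $E|Z-\sqrt A\,G_0|^2\le2AD_Z$. Then
$$E\langle W_\perp^{(k)},Z^{(k)}-\sqrt A\,G_0^{(k)}\rangle^2\le4ABD_Z=o(\ell).$$
Up to an error that vanishes in mean, $\Xi/\sqrt\ell$ therefore equals $(\sqrt A/B)M+\Omega$, where
$$M_k=\frac{\langle W_\perp^{(k)},G_0^{(k)}\rangle}{\sqrt\ell},\qquad\Omega_k=\frac{\langle\hat W^{(k)},Z^{(k)}\rangle/B-\gamma|Z^{(k)}|^2+\hat v_k}{\sqrt\ell}.$$

Let $\mathcal F$ be generated by $(\Theta,X_1,N,G_0)$, so that $\Omega$ is $\mathcal F$-measurable. Put $\chi(\theta)=E[e^{i\langle\theta,M\rangle}|\mathcal F]$. Integrating over $G_0$ first and using (14),
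$$E\chi=E\exp\Big(-\sum_k\frac{\theta_k^2|W_\perp^{(k)}|^2}{2\ell}\Big)\to e^{-Q|\theta|^2/2},$$
$$E|\chi|^2=E\exp\Big(-\sum_k\frac{\theta_k^2|W_\perp^{(k)}-\tilde W_\perp^{(k)}|^2}{2\ell}\Big)\to e^{-Q|\theta|^2}.$$
So $\chi(\theta)\to e^{-Q|\theta|^2/2}$ in mean square, and the conditional law of $M$ converges weakly in probability to $\mathcal N(0,QI)$. Since $E|M|^2$ is bounded, the expected 1-Wasserstein distance also tends to zero.

Inside $EF$, we may thus replace $M$ by an independent vector $\sqrt Q\,G_1$, at a cost of $o(1)$. The variable $\Theta$ is independent of $(X_1,N,G_1)$. By Jensen's inequality, replacing $\hat W$ and $\hat v$ by their means can only lower the expectation. These means satisfy $|E\hat W|=O(\ell^{-1/2})$ and $E\hat v=Ev'+O(1/\ell)$.

**The noise energy.** In each block,
$$|Z|^2=|X_1|^2+\ell+\big(2\langle X_1,N\rangle+|N|^2-\ell\big).$$
Given $X_1$, the brackets of different blocks are independent. By rotation invariance, (14) and the central limit theorem, each bracket divided by $\sqrt\ell$ has conditional limit law $\mathcal N(0,4P_1+2)$. The second moments are bounded, so we may again substitute independent Gaussians.

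Jensen's inequality then replaces $|X_1^{(k)}|^2$ by its mean. What remains is $E\Xi/\sqrt\ell+o(1)$ plus a Gaussian vector with independent coordinates of variance $AQ/B^2+\gamma^2(4P_1+2)=V$. ∎

*Proof of Theorem 1.*

**1) Direct part.** Let $x>f(\rho)$. By (5), there is $\delta>0$ with $\beta(\rho x-\delta)+\delta\le x$. Lemma 1, with $\mu=\rho x-\delta$ and $L=x/\varepsilon$, gives $\limsup\varepsilon\ln S^*\le x$.

**2) Converse.** Let $x>\liminf\varepsilon\ln S_2^*$. Along a sequence $\varepsilon\to0$, take inputs as in Definition 2 with $\ln S_2\le x/\varepsilon$. Fix $\kappa\in(0,\kappa_0)$, $T>0$ and a power of two $K$. Put
$$\Lambda_\kappa=1+\frac{(1/a-1)^+}{\kappa},\qquad\tau=\frac TK,\qquad\ell=\Big\lceil\frac{\tau x^2}{\varepsilon^2}\Big\rceil,\qquad L=\sqrt{\ell/\tau}.$$
Then $\ln S_2\le L$ and $\varepsilon L\to x$.

Choose a multiple $n\ge L^3$ of $K\ell$ so large that the $n$-letter mutual informations and energies meet their targets to within $o(n/L)$. Center the inputs, which preserves the mutual informations and does not raise the energies. Write $\lesssim$ for an inequality that holds up to $o(n/L)$. Then $\alpha_Y,\alpha_Z\gtrsim0$.

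Take $g$ from Lemma 2, and put $\Sigma=nC_2-\alpha_Y-J+\kappa j$. Since $\sum_tE\iota_t=nC_2-\alpha_Y+\alpha_Z$,
$$\sum_tE(\iota_t-g_t)\gtrsim\Sigma. \tag{15}$$
Revealing $X_1$ to Receiver 2 gives $I(X_2;Y')\le\mathcal I(1/a)\le J+(1/a-1)^+j$. Together with (2), this yields
$$D_Y\lesssim n\varepsilon+\Sigma-\kappa j,\qquad D_Z\lesssim n\varepsilon,\qquad\Sigma\lesssim n\rho\varepsilon+\Lambda_\kappa\kappa j. \tag{16}$$

Taking $\mathcal A=\{1,\dots,n\}$ in (9) gives $D_Y\gtrsim\Sigma$, and hence $\kappa j\lesssim n\varepsilon$. Since $D_Y\ge0$, it follows that $D_Y$, $D_Z$, $j$ and $|\Sigma|$ are all $O(n/L)$. Pass to a subsequence on which $L\Sigma/n\to\mu$ and $L\kappa j/n\to z$. Then
$$0\le z\le x,\qquad-x\le\mu\le\rho x+\Lambda_\kappa z. \tag{17}$$

Divide time into $n/(TL^2)$ frames, each consisting of $K$ blocks of length $\ell$. Let $\Xi^i\in\mathbb R^K$ be the block sums of $\iota-g$ in frame $i$. In each frame, choose a union of blocks attaining $\Phi_L(\Xi^i)$, and let $\mathcal A$ be the union of these choices. Then $H(\mathcal A)\le(n/\ell)\ln2=o(n/L)$, so (9) gives
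$$D_Y\gtrsim L\sum_iE\,\Phi_1(\Xi^i/L). \tag{18}$$

Put $\mu_i=\sum_kE\Xi^i_k/(TL)$ and $\Psi(m)=E\Phi_1(\sqrt{\tau V}\,G+\tau m\mathbf 1)$. The function $\Psi$ is convex, nondecreasing and $T$-Lipschitz.

Divergence from a product law is superadditive, so the divergences of the frames average $O(\sqrt\ell)$. The frame sums of $E|g_t|$ average $O(\ell)$. By Markov's inequality, all but a fraction $o(1)$ of the frames satisfy the hypotheses of Lemma 3. For these frames,
$$E\Phi_1(\Xi^i/L)\ge E\Phi_1(\sqrt{\tau V}\,G+E\Xi^i/L)-o(1)\ge\Psi(\mu_i)-1-o(1).$$
The second step averages over the $K$ cyclic shifts of $E\Xi^i$ and uses convexity. For the other frames, Jensen's inequality and the Lipschitz property give
$$E\Phi_1(\Xi^i/L)\ge(T\mu_i)^+-1\ge\Psi(\mu_i)-1-K\sqrt{\tau V}.$$

By (15), the average of the $\mu_i$ is at least $\mu-o(1)$. Combining (16), (18) and the convexity of $\Psi$, we obtain
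$$T(x+\mu-z)\ge\Psi(\mu)-1.$$

The point $(\mu,z)$ may depend on $K$ and $T$, but it lies in the compact set (17). Let $K\to\infty$ and then $T\to\infty$, passing to convergent subsequences. By (4), some point of (17) satisfies $x+\mu-z\ge\psi_1(\mu)$. Since $\beta$ is decreasing, letting $\kappa\uparrow\kappa_0$ gives
$$x\ge z+\beta(\rho x+\Lambda z)\qquad\text{for some }z\in[0,x]. \tag{19}$$

In particular, $x\ge\beta((\rho+\Lambda)x)$, so $x\ge f(\rho+\Lambda)$ by (5). This proves the first assertion.

For the second, bound $\beta$ in (19) from below by its tangent at $\rho f(\rho)$. By (5), this gives
$$(1+\rho s(\rho))\,(x-f(\rho))\ge z\,(1-\Lambda s(\rho)).$$
Here $1+\rho s(\rho)=(1+\rho)\ln(1+\rho)/\rho>0$. So $\Lambda s(\rho)\le1$ implies $x\ge f(\rho)$. ∎

### B. Numerical Results

Take the parameters used in [1], namely $P_1=P_2=7$ dB and $a=b=0.5$, but allow arbitrary finite constellations in place of BPSK. Then $(C_1,C_2)\approx(0.897,0.174)$ and $V\approx0.221$.

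The choice $u=1.55$ gives $\kappa_0\ge0.314$, so $\Lambda\le4.19$. Since $s(5)<0.231$, Theorem 1 is exact for all $\rho\ge5$. It gives the following values as $\varepsilon\to0$.

| $\rho$ | 1 | 5 | 10 | 20 |
|---|---|---|---|---|
| $\varepsilon\ln S^*$ | between 0.038 and 0.077 | 0.0396 | 0.0265 | 0.0168 |

In the exact range, halving both gaps asymptotically doubles $\ln S^*$. To leading order in the exponent, it squares the size of the BCJR trellis.

## IV. A Coding Scheme for Channels with Mixed Interference

In Theorem 1, the rate of Sender 2 must be close to the largest rate that Receiver 1 can cancel. When $C_2'<C_2$, there is a margin between these two rates, and standard random coding shows that the cost is much smaller.

**Theorem 2.** *Let $a(1+bP_1)>1+P_1$. As $\varepsilon\to0$, there are trellis sources that meet the power constraints and have $S_1=1$, $S_2\le\varepsilon^{-O(1)}$, $R_1\ge C_1-\varepsilon$ and $R_2\ge C_2'-\varepsilon$. For $b\le1$, these rates approach the corner of the capacity region.*

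*Proof.* Fix $R\in(C_2',C_2)$. Draw $M=\lceil e^{nR}\rceil$ codewords of length $n$ with i.i.d. $\mathcal N(0,P_2)$ entries. Let $U$ be a uniform index, and let $X_1$ be i.i.d. $\mathcal N(0,P_1)$. As in the theory of channel resolvability [17], Jensen's inequality over the unsent codewords gives
$$E\,H(U|Y)\le E\ln\big(1+Me^{-\sum_t\iota_t}\big),\qquad E\,D(P_{Y'}\|\varphi_{B'})\le E\ln\big(1+e^{\sum_t\iota'_t}/M\big).$$
Using $\ln(1+y)\le y^\theta/\theta$ with a small $\theta>0$ shows that both bounds are exponentially small in $n$. So is the mean of $|\hat P-P_2|$, where $\hat P$ is the average power of the codebook.

Choose a codebook for which all three quantities are exponentially small. Then
$$I(X_1;Y)\ge nC_1-H(U|Y),\qquad I(X_2;Y')=nC_2'+\frac{n(\hat P-P_2)}{2B'}-D(P_{Y'}\|\varphi_{B'}).$$
Rescale the codebook to power $P_2$, and quantize $X_1$ towards zero on a sufficiently fine and wide finite grid. By (3), the losses remain exponentially small.

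Sending independent codewords requires at most $nM$ states, and $X_1$ requires one. Taking $n=O(\ln(1/\varepsilon))$ completes the proof. ∎

## V. Conclusions

For the power-constrained Gaussian IC with $0<a<(1+P_1)/(1+bP_1)$, trellis inputs need $\exp\Theta(1/\varepsilon)$ states to come within $\varepsilon$ of the corner at which User 1 has its interference-free rate. Memory at Sender 1 cannot replace memory at Sender 2. When $\Lambda s(\rho)\le1$, we determined the constant in the exponent, and an energy-shaped random shift-register trellis attains it. When $a>(1+P_1)/(1+bP_1)$ and $b\le1$, polynomially many states suffice.

For $a<1$ and $\Lambda s(\rho)>1$, we have only upper and lower bounds on the constant. Equality in the gain condition, other boundary points, and the corners for a fixed constellation such as BPSK are not treated here.
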